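# The Limits of Variable Splitting: Sample Size and Signal Strength for Split Group Lasso under Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Split Group Lasso replaces the constraint $\gamma=D\beta$ by a quadratic coupling, in order to relax the incoherence condition for support recovery. We determine how far this idea can go, for the quadratic coupling and for convex replacements of it. We assume a Gaussian design, a transformation $D$ of full row rank, $k$ groups of size $g$ with at most $s$ non-null, and a transformed covariance of condition number at most a fixed $\kappa>1$. The lower bounds require $s$ to exceed a constant depending on $\kappa$.

For every subquadratic coupling, the worst-case effective sample size for recovering the non-null groups and their approximate directions is of the order of an explicit squared Gaussian width. For power couplings $t^r/r$, fixed $g$ and vanishing noise-to-signal ratio, we find the exact threshold. It has order $s^{1/r}k^{2-2/r}$ when $1<r<2$ and $s=o(k^{2-r})$. For Split Group Lasso itself, with $s$ fixed, it is the fraction $1-2/[(\kappa-1)(\sqrt{s+1}-1)]$ of the full dimension. Finally, in high dimensions and with nonrandom tuning, every coupling in our class needs a signal strength that grows like $\sqrt s$.

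## 1. Introduction

Many selection problems concern groups of contrasts rather than individual coefficients. Chen et al. (2026) treat such problems with Split Group Knockoffs. The underlying estimator, Split Group Lasso, penalizes an auxiliary vector $\gamma\in\mathbb R^m$ that is tied to $D\beta$ by the term $\|D\beta-\gamma\|^2/(2\nu)$.

Their account of selection power rests on their Proposition 3.5. It gives support recovery under a $\nu$-incoherence condition, with a signal-strength requirement that scales as $\sigma\sqrt{m/n}$. They argue that a large $\nu$ secures incoherence, because the relevant Gram matrix tends to the identity.

When $D$ has full row rank, that matrix has rank at most $n$, so the argument is unavailable for $n<m$. This regime occurs in their own work: the first stage of their brain region analysis has 150 observations and 180 coefficients. We therefore ask how many observations splitting needs in order to remove the incoherence assumption, and whether another coupling would do better.

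Under the model of Section 3, with $s$ above a constant depending on $\kappa$, we obtain three answers.

- **Sample size.** For each subquadratic coupling, we give finite-sample upper and lower bounds that match up to factors depending on $\kappa$. The lower bound holds at every noise level, for every nonrandom tuning. The quadratic coupling needs order $m$ observations, whereas a nearly linear one needs order $s(g+\log(k/s))$.
- **Exact thresholds.** For power couplings, fixed $g$ and the sparsity ranges given above, we identify the leading constant. Below the threshold there is a noiseless instance on which all tuning parameters fail simultaneously.
- **Signal strength.** The nearly linear coupling replaces $m$ by $s(g+\log(k/s))$ in the signal-strength requirement, with no incoherence assumption. When the effective sample size is at most $m^{1-\epsilon}$, no coupling with nonrandom tuning improves this order.

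## 2. Related Work

The incoherence benefit of splitting was developed by Huang et al. (2020) and used for knockoffs by Cao et al. (2024). Huang et al. show that the incoherence coefficient tends to zero as $\nu\to\infty$ exactly when $\ker X\subseteq\ker D_S$, where $S$ is the support. This leaves open when it can be brought below one. For $D=I$ and singleton groups, quadratic splitting is the lava estimator (Chernozhukov et al., 2017). Grasmair and Naumova (2016) give deterministic conditions for its support recovery, and its large-$\nu$ limit is the preconditioned Lasso of Jia and Rohe (2015). Degraux et al. (2016) vary the norm on the residual, whereas we vary the coupling.

Sharp Gaussian thresholds under incoherence are due to Wainwright (2009a) and, for multivariate regression, Obozinski et al. (2011). Incoherence can be avoided by nonconvex penalties (Loh & Wainwright, 2017) or by thresholding the Lasso (Meinshausen & Yu, 2009; van de Geer et al., 2011). Our nearly linear coupling behaves like a thresholded group Lasso, and its upper bound is a standard width argument (Chandrasekaran et al., 2012). Wang et al. (2020) compare thresholded bridge estimators under independent designs, and Bellec (2018) bounds the prediction error of convex estimators from below.

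Our proofs use the fact that many null columns can cheaply reproduce a residual vector. This idea is familiar from minimum-norm interpolation (Koehler et al., 2021; Donhauser et al., 2022). Here it limits how much a large $\nu$ can help. To our knowledge, the lower bounds over couplings and the exact thresholds are new.

## 3. Split Group Lasso with a Convex Coupling

Let
$$y=X\beta^*+\varepsilon,\qquad \gamma^*=D\beta^*,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n),\quad\sigma\ge0 .$$
The rows of $X\in\mathbb R^{n\times p}$ are independent $\mathcal N(0,\Sigma_0)$ vectors, independent of $\varepsilon$, and $D\in\mathbb R^{m\times p}$ has rank $m$. Define
$$K=D\Sigma_0^{-1}D^\top,\qquad N=n-(p-m)\ge1 .$$
We call $N$ the *effective sample size*. Fix $\kappa>1$, and call the design *admissible* if $I\preceq K\preceq\kappa I$. For any such $D$, every positive definite $K$ arises from some $\Sigma_0$.

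The $m=kg$ coordinates form $k$ groups of size $g$. The set $S$ of non-null groups has at most $s$ elements, where $s\geq1$ and $2s+2\le k$. Put $\gamma_{\min}=\min_{l\in S}\|\gamma^*_l\|$. We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_t=(\sum_l\|x_l\|^t)^{1/t}$ for block norms, so $\|\cdot\|_1$ is the group penalty.

All lower bounds use signals $Az$ with $A>0$. Here $z$ equals one in the first coordinate of each of the groups $1,\dots,s$, and zero elsewhere.

### 3.1. Procedure

A *coupling* is a convex function $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$, normalized so that $1$ is the unique minimizer of $\phi(t)-t$. Given $\lambda,\nu>0$, put $\tau=\lambda\nu$ and solve
$$\min_{\beta,\gamma}\ \frac1{2n}\|y-X\beta\|^2+\lambda\tau\sum_{l=1}^k\phi\!\left(\frac{\|(D\beta-\gamma)_l\|}{\tau}\right)+\lambda\|\gamma\|_1 .\tag{1}$$
The choice $\phi(t)=t^2/2$ gives Split Group Lasso.

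Let $\rho(t)=\phi(t)$ for $t\le1$ and $\rho(t)=\phi(1)+t-1$ for $t\ge1$. This function is convex, nondecreasing and 1-Lipschitz. The coupling is *subquadratic* if $t\mapsto\rho(\sqrt t)$ is concave. The power couplings $t^r/r$ with $1<r\le2$ are subquadratic.

A minimizer *recovers* $\gamma^*$ if $\widehat\gamma$ has group support $S$ and
$$\langle\widehat\gamma_l,\gamma^*_l\rangle\ge\tfrac12\|\widehat\gamma_l\|\|\gamma_l^*\|\qquad(l\in S).$$
For $g=1$ this is sign consistency.

### 3.2. Sample Size

The Gaussian width of a set $\mathcal C$ is $w(\mathcal C)=\mathbb E\sup_{\Delta\in\mathcal C}\langle\xi,\Delta\rangle$, with $\xi$ standard Gaussian. Define
$$\mathcal C_\phi=\Big\{\Delta\in\mathbb R^m:\ \|\Delta\|\le1,\ \sum_l\phi(\|\Delta_l\|)\le\sqrt s\Big\},\qquad w=w(\mathcal C_\phi).$$

**Theorem 3.1** (Sample Size of Variable Splitting).

*(i) (**Sufficiency**). Take any coupling and any admissible design. Suppose that*
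$$N>256\kappa w^2,\qquad \nu=\frac{16\kappa\sqrt s\,n}{N},\qquad \frac{256\kappa\sigma w}{\sqrt N}\le\tau\le\frac{\gamma_{\min}}2 .$$
*Then, with probability at least $1-6e^{-w^2/2}$, every minimizer of (1) recovers $\gamma^*$.*

*(ii) (**Necessity**). There are $c,C>0$ depending only on $\kappa$, and an admissible design, with the following property. Let the coupling be subquadratic with $N\le cw^2$, and let $\gamma^*=Az$. For all nonrandom $A,\lambda,\nu>0$ and $\sigma\ge0$, the probability that some minimizer recovers $\gamma^*$ is at most $Ce^{-cs}$.*

By a union bound, part (ii) also covers any data-driven choice among $e^{cs/2}$ prespecified tunings, with probability bound $Ce^{-cs/2}$.

**Proposition 3.2** (Range of the Width). *With absolute constants $c,C$, every coupling satisfies*
$$c\,s\big(g+\log(k/s)\big)\le w^2\le m .$$
*The quadratic coupling has $w^2\ge m-1$. The power coupling with $r=1+1/\log k$ has $w^2\le C\,s(g+\log(k/s))$.*

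Thus the quadratic coupling has the largest possible width. Both results are proved in Appendix B.1.

### 3.3. Sharp Thresholds for Power Couplings

Let $\phi(t)=t^r/r$ and $q=r/(r-1)$. For real $s>4\kappa/(\kappa-1)^2$, define
$$\Theta(s)=\max\Big\{b\,(sx-b)^{q/2-1}:\ b\ge0,\ (b+1)(b+\kappa)\le s(x-1)(\kappa-x)\Big\}.\tag{2}$$
The constraint can be written $(\kappa+1)(sx-b)\ge\kappa(s+1)+sx^2+b^2$, so it forces $sx>b$. Let $\chi_g$ be the norm of a standard Gaussian vector in $\mathbb R^g$, and set
$$N^*=\begin{cases}\big(k\,\Theta(s)\,\mathbb E\chi_g^q\big)^{2/q},&1<r<2,\\[4pt] \dfrac{m\,\Theta(s)}{1+\Theta(s)}=m\left(1-\dfrac{2}{(\kappa-1)(\sqrt{s+1}-1)}\right),&r=2.\end{cases}$$

**Theorem 3.3** (Exact Threshold). *Fix $g$, $\kappa>1$ and $r\in(1,2]$. Let $k\to\infty$ with $s>4\kappa/(\kappa-1)^2$ and $N/N^*\to\alpha\in(0,\infty)$. If $r<2$, assume $s=o(k^{2-r})$. If $r=2$, assume that $s$ is fixed and $\lim N/m<1$.*

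*(i) (**Above the threshold**). Let $\alpha>1$, $\nu=n$, $\sigma/\tau\to0$ and $\tau/\gamma_{\min}\to0$. For every sequence of admissible designs and signals, every minimizer recovers $\gamma^*$ with probability tending to one.*

*(ii) (**Below the threshold**). Let $\alpha<1$ and $\sigma=0$. There are admissible designs for which the following has probability tending to one: simultaneously for all $A,\lambda,\nu>0$, no minimizer has the group support of $\gamma^*=Az$.*

Part (ii) makes no requirement on directions and permits oracle tuning. The proof is in Appendix B.2.

### 3.4. Signal Strength

With the nearly linear coupling, Theorem 3.1(i) needs $\gamma_{\min}$ of order $\sigma\sqrt{s(g+\log(k/s))/N}$. The factor $\sqrt s$ cannot be removed.

**Theorem 3.4** (Signal Strength of Variable Splitting). *There are $c,C>0$ depending only on $\kappa$ such that the following holds for the design of Theorem 3.1(ii). Suppose $s\ge C$, $N\le m/C$, and $\gamma^*=Az$ with*
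$$0<A\le c\,\sigma\sqrt{\frac{s\,(g+\log(m/N))}{N}} .$$
*For every coupling, subquadratic or not, and all nonrandom $\lambda,\nu>0$, the probability that some minimizer recovers $\gamma^*$ is at most $1/2$.*

The two rates agree in order when $N\le m^{1-\epsilon}$ for a fixed $\epsilon>0$. For comparison, take $g=1$ and known sparsity $s$. Exhaustive search then finds the support at signal strength of order $\sigma\sqrt{\log k/N}$, once $N$ is a large multiple of $s\log k$ (Wainwright, 2009b). The factor $\sqrt s$ is therefore a cost of the method. The proof of Theorem 3.4 is in Appendix B.3.

## 4. Examples

Table 1 evaluates the thresholds. For instance, with $D=I$, $\kappa=5$ and $s=35$, Split Group Lasso has threshold $n=0.9p$, even without noise. For fixed group size, changing the coupling exponent from $2$ to $4/3$ lowers the threshold to a constant multiple of $\sqrt p$, and the program remains convex.

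*Table 1.* Worst-case effective sample size for strong signals, with $\kappa$ fixed and $s$ above a constant. The first three rows also fix $g$.

| Exponent $r$ | Sparsity range | Threshold |
|---|---|---|
| $2$ | $s$ fixed | $m\big(1-2/[(\kappa-1)(\sqrt{s+1}-1)]\big)$ |
| $3/2$ | $s=o(k^{1/2})$ | order $s^{2/3}k^{2/3}$ |
| $4/3$ | $s=o(k^{2/3})$ | order $s^{3/4}k^{1/2}$ |
| $1+1/\log k$ | $2s+2\le k$ | order $s(g+\log(k/s))$ |

## 5. Conclusion

For admissible Gaussian designs, the incoherence assumption behind Split Group Lasso can be removed at a sample size determined by the coupling. The quadratic coupling needs nearly the full dimension when $s$ is large. A nearly linear coupling attains the usual group-sparse sample size, but still pays a factor $\sqrt s$ in signal strength.

Our results do not cover transformations with dependent rows, or sequences in which $K$ becomes ill-conditioned. The latter include the fused Lasso operator with $\Sigma_0=I$. The exact threshold at a fixed positive noise-to-signal ratio also remains open.

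## A. Reduction and Gaussian Tools

*Reduction.* Put $\Sigma=K^{-1}$, so that $I/\kappa\preceq\Sigma\preceq I$. Let $D^\dagger=\Sigma_0^{-1}D^\top K^{-1}$, a right inverse of $D$, and let the columns of $W$ be a basis of $\ker D$. Since $W^\top\Sigma_0D^\dagger=0$, the matrices $XW$ and $XD^\dagger$ are independent. The rows of the latter have covariance $\Sigma$.

Minimizing (1) over the component of $\beta$ in $\ker D$ projects out the range of $XW$. This leaves a design $Z\in\mathbb R^{N\times m}$ with independent $\mathcal N(0,\Sigma)$ rows, and independent Gaussian noise.

For fixed $\theta=D\beta/\tau$, the unique optimal $\gamma$ has blocks $\tau\theta_l(1-1/\|\theta_l\|)_+$. Write $h=\theta-\gamma^*/\tau$, $a=n/\nu$ and $P(\theta)=\sum_l\rho(\|\theta_l\|)$. After division by $\lambda\tau$, problem (1) is the minimization of
$$J(h)=\frac1{2a}\|e-Zh\|^2+P(\gamma^*/\tau+h),\qquad e\sim\mathcal N\big(0,(\sigma/\tau)^2I_N\big).$$
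At a minimizer $\widehat h$, with $\widehat\theta=\gamma^*/\tau+\widehat h$,
$$\eta:=(e-Z\widehat h)/a,\qquad u:=Z^\top\eta\in\partial P(\widehat\theta).\tag{3}$$
Every block of $u$ has norm at most one. Group $l$ is selected exactly when $\|\widehat\theta_l\|>1$. In that case $u_l$ is the common unit direction of $\widehat\theta_l$ and $\widehat\gamma_l$.

*Notation for the lower bounds.* Let $B=\{1,\dots,s+1\}$ and $R=\{s+2,\dots,k\}$. Let $v=z/\sqrt s$, and let $f$ be the first coordinate vector of the null group $s+1$.

*Gaussian tools.* We use Gaussian concentration, the standard bounds on extreme singular values of Gaussian matrices, and the following comparison inequality (Gordon, 1988; Thrampoulidis et al., 2015). Let $G,\zeta,\xi$ have independent standard Gaussian entries. For compact $\mathcal X,\mathcal Y$, continuous $\psi$ and real $t$,
$$\mathbb P\Big(\min_{x\in\mathcal X}\max_{x'\in\mathcal Y}\{\langle x',Gx\rangle+\psi(x,x')\}<t\Big)\le2\,\mathbb P\Big(\min_{x\in\mathcal X}\max_{x'\in\mathcal Y}\{\|x\|\langle\zeta,x'\rangle+\|x'\|\langle\xi,x\rangle+\psi(x,x')\}\le t\Big).\tag{4}$$

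The next two lemmas are standard. The first is one half of the Dvoretzky–Milman theorem.

**Lemma A.1.** *Let $\mathcal C$ be a compact convex subset of the unit ball, of width $w'$. Let $G$ be standard Gaussian with $N\le w'^2/64$ rows. With probability at least $1-4e^{-w'^2/128}$, the set $G\mathcal C$ contains the centered ball of radius $w'/2$.*

*Proof.* Apply (4) to $\min_{\|\eta\|=1}\max_{\Delta\in\mathcal C}\langle\eta,G\Delta\rangle$. The comparison value is at least $\max_{\Delta}\langle\zeta,\Delta\rangle-\|\xi\|$, where $\xi\in\mathbb R^N$. By concentration this is at least $7w'/8-w'/4>w'/2$, except with probability $2e^{-w'^2/128}$. This bounds the support function of $G\mathcal C$ from below. $\square$

**Lemma A.2.** *For $1\le j\le k$, the set $\mathcal D_j=\{\|\Delta\|\le1,\ \|\Delta\|_1\le\sqrt j\}$ satisfies $w(\mathcal D_j)^2\asymp j(g+\log(k/j))$, with absolute constants.*

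*Proof.* For the lower bound, take $j$ disjoint sets of $\lfloor k/j\rfloor$ groups. In each, align a block of norm $j^{-1/2}$ with the largest block of $\xi$.

For the upper bound, let $t=\sqrt g+\sqrt{2\log(k/j)}$. On $\mathcal D_j$,
$$\langle\xi,\Delta\rangle\le t\sqrt j+\Big(\sum_l(\|\xi_l\|-t)_+^2\Big)^{1/2}.$$
Concentration gives $\mathbb E(\|\xi_l\|-t)_+^2\le2j/k$. $\square$

Restricting $\mathcal C_\phi$ or $\mathcal D_j$ to vectors supported on $R$ keeps at least half the width. Indeed, both sets are stable under permuting and deleting blocks, and $|B|\le|R|$.

## B. Proofs

### B.1. Proofs of Theorem 3.1 and Proposition 3.2

*Proof of Theorem 3.1(i).* Let $\mathcal B=\{h:\|h\|\le1,\ P(h_{S^c})\le2\sqrt s\}$. On $\mathcal B$ we have $P(h)\le3\sqrt s$, so $\mathcal B\subseteq3\mathcal C_\phi$ by convexity. For $\xi\sim\mathcal N(0,\Sigma)$, the supremum of $\langle\xi,h\rangle$ over $\mathcal B$ has mean at most $3w$, because $\Sigma\preceq I$. It therefore exceeds $4w$ with probability at most $e^{-w^2/2}$.

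A standard Gaussian vector in $\mathbb R^N$ has norm below $\frac34\sqrt N$ with probability at most $e^{-N/32}$. Hence (4) gives, except with probability $4e^{-w^2/2}$,
$$\|Zh\|\ge\tfrac12\sqrt{N/\kappa}\qquad(h\in\mathcal B,\ \|h\|=1).$$
Conditioning on $e$ gives, except with probability $2e^{-w^2/2}$,
$$\sup_{h\in\mathcal B}\langle e,Zh\rangle\le4w\|e\|\le\frac{8w\sigma\sqrt N}{\tau}\le\frac{N}{32\kappa}.$$
Since $a=N/(16\kappa\sqrt s)$, every $h\in\mathcal B$ then satisfies
$$J(h)-J(0)\ge\frac{\|Zh\|^2}{2a}+P(h_{S^c})-\frac32\sqrt s .$$
On the boundary of $\mathcal B$, one of the first two terms is at least $2\sqrt s$. By convexity, every minimizer has $\|\widehat h\|<1$. Since $\gamma_{\min}/\tau\ge2$, this implies recovery. $\square$

For the lower bound, put $\delta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and take
$$Z=\frac{G(I+\delta vf^\top)}{1+\delta},$$
with $G$ standard Gaussian. This design is admissible. We absorb the factor $1+\delta$ into $a$ and $e$. The entries of $e$ then have standard deviation $\sigma'=(1+\delta)\sigma/\tau$.

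Now $Z=G$ on $f^\perp$. For $d=f-\delta v$, the vector $\zeta:=Zd=Gf$ is standard Gaussian and independent of the other columns of $G$. Define
$$V(x)=\min_{h\perp f}\Big\{\frac1{2a}\|x-Gh\|^2+P(\gamma^*/\tau+h)\Big\},\qquad U(t)=V(e-t\zeta),$$
$$\Gamma=U(5)+U(-5)-2U(0).$$
The function $V$ is convex, differentiable and independent of $(e,\zeta)$. In particular $\Gamma\ge0$. The optimality conditions on the groups in $R$ give
$$\|\nabla V\|\le\ell:=\max\{\|\eta\|:\|G_l^\top\eta\|\le1\text{ for all }l\in R\}.$$
Conditionally on everything except $\zeta$, the variable $U'(0)$ is thus centered Gaussian with variance at most $\ell^2$.

**Lemma B.1.** *Suppose $\delta\sqrt s\ge10$. If some minimizer recovers $Az$, then $U'(0)+\Gamma\ge\delta\sqrt s/10$.*

*Proof.* Recovery gives $\langle u,v\rangle\ge\sqrt s/2$, so
$$\langle\eta,\zeta\rangle=\langle u,d\rangle\le1-\delta\sqrt s/2 .$$
Bound the two terms defining $U(t)$ by their tangents at $e-Z\widehat h$ and at $\widehat\theta$. By (3), the terms in $h-\widehat h$ cancel, leaving
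$$U(t)\ge J(\widehat h)-t\langle\eta,\zeta\rangle .$$

Let $\widehat t=\langle f,\widehat h\rangle$. Group $s+1$ is not selected, so $|\widehat t|\le1$. Using $h=\widehat h-\widehat t d$ in the definition of $U(\widehat t)$ gives
$$U(\widehat t)\le J(\widehat h)+\|d\|_1=J(\widehat h)+1+\delta\sqrt s .$$
Therefore $U(4)-U(\widehat t)\ge\delta\sqrt s-5$, and convexity yields $U'(4)\ge\delta\sqrt s/10$.

Finally, $E(t)=U(t)-U(0)-tU'(0)$ is convex and nonnegative. Hence $\Gamma\ge E(5)\ge E'(4)=U'(4)-U'(0)$. $\square$

*Proof of Theorem 3.1(ii).* By enlarging $C$, assume $\delta\sqrt s\ge10$. The function $\rho(\sqrt{\cdot})$ is concave and hence subadditive. With the parallelogram law, this gives
$$P(\theta+\Delta)+P(\theta-\Delta)\le2P(\theta)+2P(\Delta).$$
Suppose $\Delta$ is supported on $R$ and $G\Delta=5\zeta$. Shifting a minimizer for $V(e)$ by $\mp\Delta$ leaves the residual in $U(\pm5)$ unchanged. Thus $\Gamma\le2P(\Delta)$.

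Put $\epsilon=\delta/800$ and suppose $N\le\epsilon^2w^2/4$. Since $\rho(t)\le t$, the set $\mathcal C_\phi$ contains the unit ball on any $s$ groups. So $s/2\le w^2\le m$. Except with probability $Ce^{-cs}$, the following three statements hold.

1. $\|\zeta\|\le\epsilon w$, by concentration.
2. The image under $G$ of the part of $\mathcal C_\phi$ supported on $R$ contains the ball of radius $w/4$, by Lemma A.1.
3. $\|G_R^\top\eta\|\ge\sqrt m\|\eta\|/4$ for all $\eta$, by Lemma A.1 applied to the unit ball on $R$.

The first two provide a vector $\Delta\in20\epsilon\,\mathcal C_\phi$ as above. Therefore $\Gamma\le40\epsilon\sqrt s=\delta\sqrt s/20$. The third gives $\ell\le4$. By Lemma B.1, recovery then requires $U'(0)\ge\delta\sqrt s/20$. Jointly with $\ell\le4$, this has probability at most $e^{-\delta^2s/12800}$. $\square$

*Proof of Proposition 3.2.* The set $\mathcal C_\phi$ contains $\mathcal D_s$ and lies in the unit ball. For $r=2$ it equals the unit ball, whose squared width is at least $m-1$. For $r=1+1/\log k$, we have $\phi(t)\ge t/6$ whenever $t\ge1/k$. Hence $\mathcal C_\phi\subseteq7\mathcal D_s$. Lemma A.2 finishes the proof. $\square$

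### B.2. Proof of Theorem 3.3

Write $\|x\|_K^2=x^\top Kx$, and similarly for $\Sigma$. Constants may now depend on $g,\kappa,r,\alpha$. Estimates involving random quantities hold on events of probability tending to one.

Rescaling $b$ in (2) gives $\Theta(s)=s^{(q-1)/2}\,\overline\Theta(s^{-1/2})$, where
$$\overline\Theta(t)=\max\{b(x-bt)^{q/2-1}:\ b\ge0,\ (b+t)(b+\kappa t)\le(x-1)(\kappa-x)\}.$$
For $0\le t<(\kappa-1)/(2\sqrt\kappa)$, the feasible set is compact, convex and strictly feasible. Thus $\overline\Theta$ is continuous and positive there. Uniformly over the permitted integers $s$, we obtain:

- $\Theta(s)\asymp s^{(q-1)/2}$;
- a maximizer in (2) has $b\asymp\sqrt s$;
- $\Theta(s/t^2)/\Theta(s)\to1$ as $t\uparrow1$.

Also, $\Theta$ is nondecreasing. The first lemma explains why this function appears.

**Lemma B.2.** *Let $K$ be admissible and let $u$ have unit blocks on a nonempty set $S$ with $|S|\le s$. Suppose that, for some $\Lambda>0$,*
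$$\|u_l\|^{q-2}u_l=-\Lambda\|u\|_K^{q-2}(Ku)_l\qquad(l\notin S).\tag{5}$$
*If $\Lambda\Theta(s)\le1-\epsilon$, then $\max_{l\notin S}\|u_l\|\le1-\epsilon'$, where $\epsilon'>0$ depends only on $\epsilon,\kappa,q$.*

*Proof.* Admissibility gives $\langle Ku-u,\kappa u-Ku\rangle\ge0$. Put $x=\langle u_S,(Ku)_S\rangle/|S|$. By Cauchy–Schwarz, the groups in $S$ contribute at most $|S|(x-1)(\kappa-x)$ to this inner product. For $l\notin S$, equation (5) gives $(Ku)_l=-b_lu_l$ with $b_l\ge0$. Such a group contributes $-(b_l+1)(b_l+\kappa)\|u_l\|^2$.

Fix $l\notin S$ with $t=\|u_l\|>0$, and put $\bar s=|S|/t^2$. Then
$$(b_l+1)(b_l+\kappa)\le\bar s(x-1)(\kappa-x),\qquad \|u\|_K^2\le t^2(\bar sx-b_l).$$
By (5), $t^{q-2}=\Lambda\|u\|_K^{q-2}b_l$. Hence
$$1\le\Lambda b_l(\bar sx-b_l)^{q/2-1}\le\Lambda\Theta(s/t^2).$$
The properties of $\Theta$ force $t\le1-\epsilon'$. $\square$

For $r<2$, we have $N\asymp k^{2/q}s^{1/r}$, so $s=o(N)$ and $N=o(k)$. Let
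$$M^q=k\,\mathbb E\chi_g^q,\qquad M_\Sigma^q=\mathbb E\|\xi\|_q^q\quad\text{for }\xi\sim\mathcal N(0,\Sigma).$$
Then $M/\sqrt\kappa\le M_\Sigma\le M$.

Given a set $T$ of groups, write $h=h'+h''$, where $h'$ keeps $T$ and the $N$ largest blocks outside $T$. Every block of $h''$ has norm at most $N^{-1/r}\|h_{T^c}\|_r$. Thus $\|h''\|\le N^{1/2-1/r}\|h_{T^c}\|_r$, and
$$\|h_{T^c}\|_r=O(\sqrt N/M)\quad\Longrightarrow\quad\|h''\|=O\big((N/k)^{1/q}\big)=o(1).\tag{6}$$

**Lemma B.3.** *Let $r<2$. Let $R'$ and $T$ be nonrandom sets of groups with $|R'|=k-o(k)$ and $|T|=o(N)$. Uniformly in $\eta$ and $h$,*
$$\|Z_{R'}^\top\eta\|_q\ge(1-o(1))M_\Sigma\|\eta\|,\tag{7}$$
$$\|Zh\|+M_\Sigma\|h''\|_r+o(M)\|h_{T^c}\|_r\ge(1-o(1))\sqrt N\|h\|_\Sigma.\tag{8}$$

*Proof.* Fix $\epsilon>0$ and put $F(\xi)=\sum_{l\in R'}\min(\|\xi_l\|,t)^q$. For a large constant $t$, its mean is eventually at least $(1-\epsilon)M_\Sigma^q$. It is $O(\sqrt k)$-Lipschitz. So, for each unit $\eta$, we have $F(Z^\top\eta)\ge(1-2\epsilon)M_\Sigma^q$ except with probability $e^{-ck}$.

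Since $\|Z\|_{\rm op}=O(\sqrt k)$, the map $\eta\mapsto F(Z^\top\eta)$ is $O(k)$-Lipschitz. A net of small constant mesh has $e^{O(N)}=e^{o(k)}$ points. A union bound proves (7).

For (8), apply (4) on $\{\|h\|_\Sigma=1\}$ with the continuous function $\psi=M_\Sigma\|h''\|_r+\epsilon M\|h_{T^c}\|_r$. The comparison process is $\|\zeta\|+\langle\xi,h\rangle+\psi$, with $\xi\sim\mathcal N(0,\Sigma)$ and $\|\zeta\|=(1+o(1))\sqrt N$.

Let $\xi^\#$ be the $q$-norm of the $N$ largest blocks of $\xi$. Hölder's inequality gives
$$|\langle\xi,h\rangle|\le\sqrt\kappa\|\xi_T\|+\xi^\#\|h_{T^c}\|_r+\|\xi\|_q\|h''\|_r .$$
Here $\|\xi_T\|=o(\sqrt N)$, and concentration gives $\|\xi\|_q\le M_\Sigma+o(M)$. By Cauchy–Schwarz, $\mathbb E(\xi^\#)^q=O(\sqrt{Nk})=o(k)$, so $\xi^\#=o(M)$. Letting $\epsilon$ tend slowly to zero proves (8). $\square$

*Proof of (i) for $r<2$.* Let $z^*$ have blocks $\gamma_l^*/\|\gamma_l^*\|$ on $S$ and zero elsewhere. Put $\omega=(\sqrt N/M_\Sigma)^r\asymp\sqrt s$. Let $h^\circ$ minimize the deterministic function
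$$\mathcal J(h)=\langle z^*,h\rangle+\frac1r\|h_{S^c}\|_r^r+\frac\omega r\|h\|_\Sigma^r .$$
Since $\mathcal J(h^\circ)\le0$, we have $\|h^\circ\|=O(1)$ and $\|h^\circ_{S^c}\|_r^r=O(\omega)$.

If $S$ is empty, then $h^\circ=0$. Otherwise, let $u$ be the gradient of the first two terms at $h^\circ$. Stationarity gives
$$h^\circ=-\Lambda\|u\|_K^{q-2}Ku,\qquad \Lambda=(M_\Sigma^2/N)^{q/2}.$$
Outside $S$ we also have $h_l^\circ=\|u_l\|^{q-2}u_l$, so (5) holds. Moreover, $\Lambda\Theta(s)\le(N^*/N)^{q/2}$. By Lemma B.2, the null blocks of $h^\circ$ have norm at most $1-c$ for some $c>0$.

Let $\widetilde J$ be $J-P(\gamma^*/\tau)$, with $\rho$ replaced by $t^r/r$ on the null groups. We show that all its minimizers lie within $o(1)$ of $h^\circ$. Recall that $a=1$ and $\|e\|=o(\sqrt N)$, and take $T=S$. The penalty on $S$ in $\widetilde J$ is at least $\langle z^*,h\rangle$. For bounded $h$, it exceeds this by at most $\tau\|h\|^2/(2\gamma_{\min})=o(1)$.

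For an upper bound on $\min\widetilde J$, let $R'$ be the groups not kept in $(h^\circ)'$. By (7) and duality, some $\Delta$ supported on $R'$ satisfies
$$Z\Delta=e-Z(h^\circ)',\qquad\|\Delta\|_r\le(1+o(1))\frac{\|e-Z(h^\circ)'\|}{M_\Sigma}\le\omega^{1/r}\big(\|h^\circ\|_\Sigma+o(1)\big).$$
The last step uses (6) and the fact that $h^\circ$ is nonrandom. Evaluating at $(h^\circ)'+\Delta$ gives
$$\min\widetilde J\le\mathcal J(h^\circ)+o(\omega).\tag{9}$$

Now let $h$ minimize $\widetilde J$. By (9),
$$\tfrac12\|e-Zh\|^2+\tfrac1r\|h_{S^c}\|_r^r\le\sqrt s\,(\|h\|+1).$$
Inserting this into (8) gives $\|h\|\le C(1+\|h\|)^{1/r}$, so $\|h\|=O(1)$. Consequently $\|Zh\|=o(\sqrt N)$ and $\|h_{S^c}\|_r^r=O(\omega)$. Then (6) and (8) give
$$\|h''\|=o(1),\qquad\|h''\|_r^r\ge\omega\|h'\|_\Sigma^r-o(\omega).$$
Thus $\widetilde J(h)\ge\mathcal J(h')-o(\omega)$. On bounded sets $\mathcal J$ is strongly convex with modulus of order $\omega$, because $1<r<2$. With (9), this yields $\|h-h^\circ\|=o(1)$.

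The convex functions $J$ and $\widetilde J$ differ by a constant on a ball of fixed radius about $h^\circ$. All minimizers of $\widetilde J$ lie in its interior, so the two functions have the same minimizers. These select no null group. Their norms are $O(1)=o(\gamma_{\min}/\tau)$, so they recover $\gamma^*$. $\square$

*Proof of (i) for $r=2$.* Put $F=I+ZZ^\top$, $H=Z^\top F^{-1}Z$ and $\bar e=Z^\top F^{-1}e$. Eliminating $\theta$ instead of $\gamma$, and writing $x=(\gamma-\gamma^*)/\tau$, gives the objective
$$\tfrac12x^\top Hx-\langle\bar e,x\rangle+\|\gamma^*/\tau+x\|_1 .$$

We first verify a standard deterministic equivalent for $H$ (compare Rubio & Mestre, 2011). Write $Z=G\Sigma^{1/2}$. Outside an event of exponentially small probability, all $N$ singular values of $G$ have order $\sqrt m$. In particular $\|\bar e\|=o(1)$.

On this set, the resolvent identity shows that $\operatorname{tr}F^{-1}$ and the entries of $H$ are $O(m^{-1/2})$-Lipschitz in $G$. Extend them to Lipschitz functions and apply concentration. Then $\operatorname{tr}F^{-1}$ is within $o(1)$ of its median $\mu\asymp1$. Since $\|H\|_{\rm op}\le1$, all entries of $H$ are simultaneously within $o(1)$ of their means.

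To compute $\mathbb EH$, use an eigenbasis of $\Sigma$, with eigenvalues $d_i$. The off-diagonal means vanish by sign symmetry of the columns. Let $F_{(i)}$ be $F$ with column $i$ of $Z$ omitted. The Sherman–Morrison formula gives
$$H_{ii}=\frac{d_it_i}{1+d_it_i},\qquad t_i=G_i^\top F_{(i)}^{-1}G_i .$$
Outside an exponentially unlikely event, $t_i$ has conditional variance $O(1/m)$ and conditional mean $\operatorname{tr}F_{(i)}^{-1}=\operatorname{tr}F^{-1}+O(1/m)$. It follows that $H$ is entrywise within $o(1)$ of $\overline H=\mu(K+\mu I)^{-1}$. Since $\Sigma\preceq I$, the Marchenko–Pastur law gives
$$\mu\ge\operatorname{tr}(I+GG^\top)^{-1}-o(1)=\frac N{m-N}-o(1).$$

If $S$ is empty, $\|\bar e\|<1$ already gives $\widehat\gamma=0$. Otherwise, let $z'$ have unit blocks on $S$, and put $u=\overline H_{\cdot S}\overline H_{SS}^{-1}z'$. Then $u+Ku/\mu$ vanishes outside $S$, which is (5) with $\Lambda=1/\mu$. Since $\alpha>1$, we have $\limsup\Theta(s)/\mu<1$. Lemma B.2 and convexity give
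$$\max_{l\notin S}\|H_{lS}H_{SS}^{-1}z'\|\le1-c$$
whenever all blocks of $z'$ have norm at most one.

The solution restricted to $S$ satisfies $H_{SS}x_S=\bar e_S-z'$ for such a vector $z'$. Hence $\|x\|=O(1)$. Its dual blocks outside $S$ are $\bar e_l+H_{lS}H_{SS}^{-1}(z'-\bar e_S)$, and they have norm less than one. Strict dual feasibility and $H_{SS}\succ0$ make this solution the unique minimizer. It recovers $\gamma^*$ because $\gamma_{\min}/\tau\to\infty$. $\square$

*Proof of (ii).* **Step 1: the design.** Let $(b,x)$ attain (2). Put $p_0=(\sqrt s,1)$ and $p_1=(x\sqrt s,-b)$. The constraint in (2) says that
$$\big\|p_1-\tfrac{\kappa+1}2p_0\big\|\le\tfrac{\kappa-1}2\|p_0\|.$$
Adding a suitable multiple of a reflection to $\frac{\kappa+1}2I$ therefore gives a symmetric matrix
$$\begin{pmatrix}\kappa_1&-\kappa_2\\-\kappa_2&\kappa_3\end{pmatrix}$$
that has spectrum in $[1,\kappa]$ and maps $p_0$ to $p_1$. In particular,
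$$b=\kappa_2\sqrt s-\kappa_3,\qquad sx-b=\kappa_1s-2\kappa_2\sqrt s+\kappa_3 .\tag{10}$$
Start with the diagonal matrix equal to $\kappa_1$ on $S$, to $\kappa_3$ on group $s+1$, and to $1$ on $R$. Subtract $\kappa_2(vf^\top+fv^\top)$ to obtain $K$. This matrix is admissible.

Set $\Lambda=(M^2/N)^{q/2}$ if $r<2$, and $\Lambda=(m-N)/N$ if $r=2$. Since $\alpha<1$, we have $\liminf\Lambda\Theta(s)>1$.

**Step 2: a limit on the effect of $\nu$.** Suppose that a minimizer has support $S$. We claim that, for some $\vartheta>0$,
$$\|\widehat h_B+\vartheta K_{BB}u_B\|=o(\vartheta\sqrt s),\qquad \vartheta\ge(1-o(1))\Lambda\|u_B\|_K^{q-2},\tag{11}$$
uniformly in $A,\lambda,\nu$. Note that $\|u_B\|_K\asymp\sqrt s$, so $\eta\ne0$. Also $\widehat h_l=\|u_l\|^{q-2}u_l$ on $R$.

First let $r<2$. Here $M_\Sigma=(1+o(1))M$. Apply (3), then (7) with $R'=R$, then (8) with $T=B$:
$$\begin{aligned}-\langle u_B,\widehat h_B\rangle&=\|\eta\|\|Z\widehat h\|+\|u_R\|_q\|\widehat h_R\|_r\\&\ge(1-o(1))\|\eta\|\big(\|Z\widehat h\|+M\|\widehat h_R\|_r\big)\\&\ge(1-o(1))\sqrt N\|\eta\|\,\|\widehat h_B\|_\Sigma .\end{aligned}$$
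The matrix $Z_BK_{BB}^{1/2}$ is standard Gaussian with $o(N)$ columns, so $\|u_B\|_K\le(1+o(1))\sqrt N\|\eta\|$. Thus the Cauchy–Schwarz bound $-\langle u_B,\widehat h_B\rangle\le\|u_B\|_K\|\widehat h_B\|_\Sigma$ is asymptotically an equality.

This proves the first part of (11), with $\vartheta=\|\widehat h_B\|_\Sigma/\|u_B\|_K$. The second part follows from
$$\vartheta\|u_B\|_K^2\ge-\langle u_B,\widehat h_B\rangle\ge\|u_R\|_q^q\ge(1-o(1))M^q\|\eta\|^q\ge(1-o(1))\Lambda\|u_B\|_K^q .$$

Now let $r=2$. Then $\widehat h_R=Z_R^\top\eta$, so
$$u_B=-Z_B^\top Q_aZ_B\widehat h_B,\qquad Q_a=(aI+Z_RZ_R^\top)^{-1}.$$
Put $\mu_a=\operatorname{tr}Q_a\le\operatorname{tr}(Z_RZ_R^\top)^{-1}=(1+o(1))/\Lambda$. The ordered eigenbasis of $Q_a$ does not depend on $a$. Its largest eigenvalue is $O(\mu_a/N)$, since $Z_RZ_R^\top$ has bounded condition number.

In this basis the rows $x_i$ of $Z_B$ are still independent $\mathcal N(0,\Sigma_{BB})$ vectors, of fixed dimension. Summation by parts and the law of large numbers give, uniformly in $a$,
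$$\|Z_B^\top Q_aZ_B-\mu_a\Sigma_{BB}\|_{\rm op}\le\frac{C\mu_a}N\max_{j\le N}\Big\|\sum_{i\le j}(x_ix_i^\top-\Sigma_{BB})\Big\|_{\rm op}=o(\mu_a).$$
This proves (11) with $\vartheta=1/\mu_a$.

**Step 3: a false positive.** By (11) and the form of $K$, the vector $\widehat\theta_S/\vartheta+\kappa_1u_S$ lies within $o(\sqrt s)$ of a multiple of $z$. Its projection onto the product of the unit balls is $u_S$. This projection is 1-Lipschitz and maps multiples of $z$ to multiples of $z$. Since $\|u_S\|=\sqrt s$, it follows that $|\langle v,u\rangle|=(1-o(1))\sqrt s$.

Let $t=|\langle f,u\rangle|\le1$. Using (10) and $\kappa_2\sqrt s\ge\kappa_3$,
$$\|u_B\|_K^2\ge\kappa_1s-2\kappa_2\sqrt s\,t+\kappa_3t^2\ge sx-b .$$
Since $b\asymp\sqrt s$, (11) now gives
$$|\langle f,\widehat h\rangle|\ge\vartheta\big(b-o(\sqrt s)\big)\ge(1-o(1))\Lambda\,b(sx-b)^{q/2-1}=(1-o(1))\Lambda\Theta(s)>1 .$$
So the null group $s+1$ is selected, a contradiction. $\square$

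### B.3. Proof of Theorem 3.4

We use the design and notation of Appendix B.1, and distinguish two cases.

**Case 1: $\tau\ge2A$.** Fix $Z$. We show that recovery cannot occur for both $e$ and $-e$. Suppose it does, with solutions $(h^\pm,u^\pm)$ of (3). Adding the two optimality conditions gives
$$\langle u^++u^-,h^++h^-\rangle=-\|Z(h^++h^-)\|^2/a\le0 .$$
Each null group contributes a nonnegative amount to the left side, because the subdifferential of $\rho(\|\cdot\|)$ is odd and monotone.

For $l\in S$, put $x=u_l^++u_l^-$. The direction requirement gives $\|x\|\ge1$. Also $\langle x,u_l^\pm\rangle=\|x\|^2/2$, and $\widehat\theta_l^\pm$ is a multiple of $u_l^\pm$ with coefficient greater than one. Hence
$$\langle x,h_l^++h_l^-\rangle>\|x\|^2-2(A/\tau)\|x\|\ge0 .$$
This is a contradiction. By symmetry of $e$, recovery has probability at most $1/2$.

**Case 2: $\tau<2A$.** Let $j=\lceil C_1N/g\rceil$ for a large absolute constant $C_1$. If $C\ge C_1$, then $j\le k$. Let $w'$ be the width of the part of $\mathcal D_j$ supported on $R$. By Lemma A.2, we can choose $C_1$ so that $w'^2\ge512N$.

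By Lemma A.1, with probability at least $0.9$, every $\eta$ satisfies
$$\tfrac12w'\|\eta\|\le\sqrt j\max_{l\in R}\|G_l^\top\eta\| .$$
Since $m/N\le2C_1gk/j$, this implies
$$\ell\le\frac{2\sqrt j}{w'}\le\ell_0:=\frac{C_2}{\sqrt{g+\log(m/N)}}$$
for an absolute constant $C_2$.

Condition on the columns of $G$ other than $\zeta$, with $\ell\le\ell_0$. Each of $e\pm5\zeta$ has the law of $\sqrt{\sigma'^2+25}\,\xi$, where $\xi$ is standard Gaussian. Since $V$ is $\ell_0$-Lipschitz,
$$\mathbb E\Gamma=2\,\mathbb E\Big[V\big(\sqrt{\sigma'^2+25}\,\xi\big)-V(\sigma'\xi)\Big]\le\frac{25\,\ell_0\sqrt N}{\sigma'}\le\frac{50\,\ell_0\sqrt N A}{\sigma}\le50\,C_2\,c\sqrt s .$$
For small $c$, Markov's inequality gives $\mathbb P(\Gamma\ge\delta\sqrt s/20)\le0.1$. For $s\ge C$ with $C$ large, we also have $\delta\sqrt s\ge10$ and $\mathbb P(U'(0)\ge\delta\sqrt s/20)\le0.1$.

Lemma B.1 did not require the coupling to be subquadratic. It therefore bounds the probability of recovery by $0.3$ in this case. $\square$
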